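\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Social-like learning of motor motifs within one cycle, and the limits of learning by rewiring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A winnerless competition network of $n$ neurons stores a behavior as a cyclic order of $n$ motor motifs and $n$ couplings that set their durations. Calvo Tapia, Tyukin, and Makarov showed that a learner watching such a network finds the order in at most $n-1$ cycles, after which its couplings converge asymptotically. We show that the same observations give both the order and the couplings exactly, in an arbitrarily small fraction of a cycle. If the observations carry a small error $\eta$, one cycle gives the exact order and the couplings to within $O(\eta)$, with an absolute constant. For teachers close to the heteroclinic circuit, no learner can lower this time to $1-3/n$ cycles. We also study learners that, as in the original algorithm, are told only which of their links are correct. Their optimal worst-case number of rounds is at most $n-\log_2 n+O(\log\log n)$ and at least $n-O(n^{7/8}\log^{1/8}n)$. Thus the original rewiring rule can be beaten by an unbounded number of rounds, but no rule of its kind improves the leading term.
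\end{abstract}

\maketitle

\section{Introduction}

An agent that learns by imitation rarely gets many demonstrations. The time for which it must watch a teacher is therefore a basic measure of a learning mechanism. If a behavior is a chain of elementary actions, or \textit{motor motifs} \cite{Schaal}, the agent has to find out in which order the motifs come and how long each one lasts.

Networks with winnerless competition (WLC) store both kinds of information in their inhibitory couplings \cite{Rab,Afr}. Selskii and Makarov \cite{SM} studied how one such network can adapt its couplings to another. Calvo Tapia, Tyukin, and Makarov \cite{CTM} treated the case of an unknown order. In each cycle of the teacher, their learner wires one candidate successor to every neuron, tests these links, and rotates the wrong ones. They proved that this ends within $n-1$ cycles, and that the couplings then converge exponentially. A related adaptive scheme for heteroclinic networks was given by Voit and Meyer-Ortmanns \cite{Voit}. To our knowledge, $n-1$ cycles has remained the best guarantee proved for the model of \cite{CTM}.

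The discrete part of the problem has since appeared independently as the game of permutation Wordle. The rotation rule of \cite{CTM} is, up to reflection and omission of the first guess, the circular shift strategy of Kutin and Smithline \cite{KS}. When the secret is an arbitrary permutation, Li and Zhu \cite{LZ} showed that $n$ guesses are needed in the worst case. Kutin, Smithline, and Vatter \cite{KSV} proved that circular shift is then optimal for every budget of guesses. These results do not settle the learning problem, where the secret is known to consist of a single cycle.

The continuous part belongs to system identification. Couplings that enter the equations linearly can be recovered by regression \cite{ST}, provided that the trajectory is rich enough \cite{Ang}. For Lotka-Volterra systems it is standard to integrate the logarithmic derivatives first \cite{KG}, and we use this device. Identification of general analytic systems from one experiment is studied in \cite{BHOT}. For a WLC network the difficulty lies in the conditioning, since at any moment almost all neurons are nearly silent.

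In this paper we determine how long the learner must watch. With exact observations any positive time suffices. With noisy observations one cycle suffices, and this is optimal up to a factor $1-3/n$. Both learning rules use only data available to the learner of \cite{CTM}. We then return to learners that merely test and rewire links. We give a strategy that saves about $\log_2 n$ rounds over the rotation rule, and prove that no strategy saves a fixed fraction of the rounds in the worst case.

\section{Neural network and its behaviors}
\label{Sec_Model}

We use the network of \cite{CTM}. Let $V=\{1,\ldots,n\}$, $n\ge3$. The order of the motifs is a permutation $\pi$ of $V$ with a single cycle: motif $\pi(j)$ follows motif $j$. The permutation matrix of $\pi$ is the \textit{pathway matrix} of \cite{CTM}. The teacher's activities obey
\begin{equation}
\label{Main}
\dot x_i=x_i\Big(1-\sum_{j}\rho_{ij}x_j\Big)+\epsilon,
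\qquad
\rho_{ij}=\begin{cases}1& i=j,\\ \alpha_j& i=\pi(j),\\ 2&\text{otherwise.}\end{cases}
\end{equation}
Here $\epsilon>0$, and the couplings $\alpha_j\in(0,1)$ control the durations of the motifs. The learner knows $\epsilon$, observes the activities, and has to copy $\pi$ and $\alpha$ into its own network.

We take all $x_i(0)>0$. The solution stays positive, and it exists for all $t\ge0$ because $\dot x_i\le x_i+\epsilon$. Put $S=\sum_l x_l$ and $b_j=2-\alpha_j\in(1,2)$. Then (\ref{Main}) reads
\begin{equation}
\label{Log}
\frac{\mathrm d}{\mathrm dt}\ln x_i=1+x_i-2S+\frac{\epsilon}{x_i}+b_jx_j,\qquad i=\pi(j).
\end{equation}

For noisy observations we need a quantitative description of a WLC behavior.

\begin{definition}
\label{Clean}
A positive $T$-periodic solution of (\ref{Main}) is $\mu$-clean if there are increasing times $t_k$ and neurons $j_k$, $k\in\mathbb Z$, with $t_{k+n}=t_k+T$ and $j_{k+1}=\pi(j_k)$, such that
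\begin{align}
\sum_{l\ne j_k}x_l(t_k)&\le\mu, \label{C1}\\
\sum_{l\ne j_k,\,j_{k+1}}x_l(t)&\le\mu\qquad (t_k\le t\le t_{k+1}). \label{C2}
\end{align}
\end{definition}

This is the regime considered in \cite{CTM}. For $\epsilon=0$ the network has an attracting heteroclinic circuit. Its saddles lie on the coordinate axes, and its connections lie in the planes $(x_j,x_{\pi(j)})$. For small $\epsilon>0$ a stable limit cycle follows this circuit and tends to it as $\epsilon\to0$ \cite{Afr,CTM}. Hence, given $\pi$, $\alpha$, and $\mu>0$, the limit cycle is $\mu$-clean for all small $\epsilon$. Our proofs use only Definition~\ref{Clean}.

\section{Learning times in a teacher-learner framework}

\subsection{Exact learning from a short observation}

Let the learner compute the $2n$ quantities
\begin{align}
a_j(t)&=\int_0^t x_j\,\mathrm ds, \label{Defa}\\
h_i(t)&=\ln\frac{x_i(t)}{x_i(0)}-\int_0^t\Big(1+x_i-2S+\frac{\epsilon}{x_i}\Big)\mathrm ds. \label{Defh}
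\end{align}
None of them involves a guess about $\pi$ or $\alpha$. By (\ref{Log}), each $h_i$ is a multiple of the signal $a_j$ of the predecessor of $i$. The order can therefore be found by matching the two lists. Fix any $\tau>0$.

\begin{itemize}
\item[$\mathbf{E_0}$:] At time $\tau/2$ store all $a_j$ and $h_i$.
\item[$\mathbf{E_1}$:] At a later time $t$ form the ratios
\[
\varphi_j=\frac{a_j(t)}{a_j(\tau/2)},\qquad \psi_i=\frac{h_i(t)}{h_i(\tau/2)}.
\]
Accept $t$ if the $\varphi_j$ are pairwise distinct.
\item[$\mathbf{E_2}$:] Let $\sigma(j)$ be the index $i$ with $\psi_i=\varphi_j$, and set $\gamma_j=2-h_{\sigma(j)}(t)/a_j(t)$.
\end{itemize}

\begin{theorem}
\label{Th1}
Suppose that no two components of $x(t)$ are proportional on $[0,\infty)$. Then, for every $\tau>0$, all but finitely many $t\in[\tau/2,\tau]$ are accepted, and every accepted $t$ gives $\sigma=\pi$ and $\gamma=\alpha$.

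The hypothesis holds whenever the teacher performs every motif, i.e., each neuron is at some time strictly the most active one. These times need not lie in $[0,\tau]$.
\end{theorem}

Appendix~\ref{AppA} contains the proof. Thus $n-1$ cycles and an infinite transient are replaced by an arbitrarily short observation. The rule needs $2n$ integrators and the sorting of two lists. It does not require a periodic teacher.

\subsection{Learning from one noisy cycle}

On a short window the above rule draws on the small activities of silent neurons, which noise will hide. Suppose now that the learner sees only a measurable signal $z(t)$ with
\begin{equation}
\label{Noise}
|z_i(t)-x_i(t)|\le\eta\qquad\text{for all $i$ and $t$.}
\end{equation}
The errors may be biased or adversarial. As in \cite{CTM}, the teacher is periodic and the learner knows its period $T$.

The error in $S$ can now be as large as $n\eta$, and the logarithm of a silent activity is meaningless. We avoid both problems by using the ratio of two activities at the moment when one neuron takes over from the other.

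\begin{itemize}
\item[$\mathbf{N_0}$:] Record $z$ during one period, starting at any phase, and extend it periodically.
\item[$\mathbf{N_1}$:] Find all pairs $\{i,j\}$ such that $z_i\ge1/5$ and $z_j\ge1/5$ at some common time. Keep one such time for each pair, and order the pairs cyclically by these times. The neurons shared by consecutive pairs, taken in this order, define the cycle $\sigma$.
\item[$\mathbf{N_2}$:] For each $j$ put $i=\sigma(j)$ and $l=\sigma^{-1}(j)$. Let $s_j$ be the time kept for $\{i,j\}$, and let $J_j=[s_j-\frac12,s_j]$. Solve the $n$ linear equations
\begin{multline}
\label{Lin}
\beta_j\int_{J_j}z_j\,\mathrm dt-\beta_l\int_{J_j}z_l\,\mathrm dt
=\Big[\ln\frac{z_i}{z_j}\Big]_{s_j-1/2}^{s_j}\\
-\int_{J_j}\Big(z_i-z_j+\frac{\epsilon}{z_i}-\frac{\epsilon}{z_j}\Big)\mathrm dt
\end{multline}
for $\beta\in\mathbb R^n$, and set $\gamma_j=2-\beta_j$.
\end{itemize}

\begin{theorem}
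\label{Th2}
Let the teacher be $\mu$-clean with period $T$.

(i) If $\epsilon,\mu,\eta\le1/100$, then for every signal satisfying (\ref{Noise}) the steps $\mathbf{N_0}$--$\mathbf{N_2}$ are well defined and give
\[
\sigma=\pi,\qquad \max_j|\gamma_j-\alpha_j|\le1100\,\eta .
\]

(ii) Let $n\ge4$ and $\eta\ge\mu/2$. Then there are a time window of length at least $(1-3/n)T$ and a second $\mu$-clean teacher, with the same $\epsilon$ and $T$ but a different order of motifs, such that one signal satisfies (\ref{Noise}) for both teachers throughout the window.
\end{theorem}

We prove this in Appendix~\ref{AppB}. The constant in (i) is not optimized, but it is independent of $n$, $\alpha$, and $\epsilon$. By (ii), no learner can guarantee the correct order after $1-3/n$ cycles. For any fixed noise level $\eta>0$, this applies to every limit cycle close enough to the heteroclinic circuit.

\subsection{Learning by testing and rewiring}

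The algorithm of \cite{CTM} extracts one bit per neuron from each cycle. In a \textit{round}, the learner chooses a permutation $\sigma$ of $V$ and finds out for which $j$ the link $j\to\sigma(j)$ passes the test $\sigma(j)=\pi(j)$. Theorem~2 of \cite{CTM} realizes this test dynamically, separately for each link. A link $j\to j$ is known to fail and need not be wired.

\begin{definition}
The rewiring time $Q(n)$ is the least $q$ such that some deterministic strategy, using only the test results, chooses $\sigma=\pi$ within $q$ rounds for every $n$-cycle $\pi$.
\end{definition}

Theorem~3 of \cite{CTM} gives $Q(n)\le n-1$. The rotation rule does need that many rounds. If $\pi(j)=j-1$ modulo $n$, it tries $j\mapsto j+k$ for $k=1,\ldots,n-1$ in turn.

However, the rule never uses the fact that $\pi$ has only one cycle. For example, let $n=4$ and test $1\to2\to3\to4\to1$. The sets of neurons that pass, for the six possible teachers, are $V$, $\emptyset$, and the four singletons. Hence $Q(4)=2$. In general we have the following bounds.

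\begin{theorem}
\label{Th3}
For all $n\ge3$,
\begin{equation}
\label{Lower}
Q(n)>n-1-3n^{7/8}(\ln n)^{1/8},
\end{equation}
and, as $n\to\infty$,
\begin{equation}
\label{Upper}
Q(n)\le n-\log_2n+O(\log\log n).
\end{equation}
In particular, $n-Q(n)\to\infty$ and $Q(n)/n\to1$.
\end{theorem}

The proof occupies Appendix~\ref{AppC}. For (\ref{Upper}) the learner cuts the network in half and tests all links between the halves. Since $\pi$ is a single cycle, some of them must pass, and both halves shrink. This saves a round at each of about $\log_2n$ scales. For (\ref{Lower}) we show that a digraph with a unique Hamiltonian cycle has a vertex of out-degree $o(n)$. The learner must therefore reject almost all candidate successors of some neuron.

\section{Conclusion}

The time needed to copy a WLC behavior depends on what the learner takes from its observations. Exact activities determine the order and the couplings in any positive time (Theorem~\ref{Th1}). Noisy activities require essentially one cycle, and one cycle is enough (Theorem~\ref{Th2}). Pass-or-fail tests require $n-o(n)$ rounds in the worst case, although the bound $n-1$ is not optimal (Theorem~\ref{Th3}). The linear number of rounds in \cite{CTM} is thus the price of reducing each round to $n$ bits.

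We have not determined the order of $n-Q(n)$, which lies between $\log n$ and $n^{7/8}\log^{1/8}n$. Our results are analytical and have not been tested on robots. Like those of \cite{CTM}, they assume access to the teacher's neuronal activities. It would be useful to have similar guarantees when only the movements are visible, or when noise enters the teacher's dynamics.

\appendix

\section{Proof of Theorem \ref{Th1}}
\label{AppA}

Integration of (\ref{Log}) gives
\begin{equation}
\label{Prop}
h_{\pi(j)}(t)=b_ja_j(t).
\end{equation}
Both sides are positive for $t>0$. Hence the ratios in $\mathbf{E_1}$ are defined, and $\psi_{\pi(j)}=\varphi_j$ for all $j$. If the $\varphi_j$ are distinct, then $\pi(j)$ is the only index $i$ with $\psi_i=\varphi_j$. So $\sigma=\pi$, and (\ref{Prop}) gives $\gamma_j=2-b_j=\alpha_j$.

The vector field (\ref{Main}) is polynomial, so $x(t)$ is real analytic. For $j\ne l$ the analytic function $\varphi_j(t)-\varphi_l(t)$ has derivative
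\[
\frac{x_j(t)}{a_j(\tau/2)}-\frac{x_l(t)}{a_l(\tau/2)},
\]
which by hypothesis does not vanish identically on $(0,\infty)$. The function therefore has finitely many zeros in $[\tau/2,\tau]$. Taking the union over all pairs, only finitely many times are not accepted.

Finally, if each neuron is at some time strictly the most active, then every ratio $x_j/x_l$ with $j\ne l$ takes values above and below $1$. It is thus not constant. $\square$

\section{Proof of Theorem \ref{Th2}}
\label{AppB}

\subsection{The order of motifs}

Since $\rho_{ij}\le2$, we have $\dot S\ge S-2S^2+n\epsilon$. At a minimum of the periodic function $S$ the left side vanishes. Hence $S>1/2$ at all times.

By (\ref{C1}), the difference $x_{j_k}-x_{j_{k+1}}$ is positive at $t_k$ and negative at $t_{k+1}$. At some time in between the two activities are equal. By (\ref{C2}) they then exceed $(1/2-\mu)/2\ge0.245$, so both observed values exceed $1/5$. Thus step $\mathbf{N_1}$ finds every pair $\{j_k,j_{k+1}\}$.

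Conversely, let $z_i(s),z_j(s)\ge1/5$ with $i\ne j$ and $s\in[t_k,t_{k+1}]$. Then $x_i(s),x_j(s)\ge0.19>\mu$. By (\ref{C2}) we get $\{i,j\}=\{j_k,j_{k+1}\}$, and by (\ref{C1}) the time $s$ is not an endpoint.

As $n\ge3$, these pairs are distinct for distinct $k$ modulo $n$. So exactly $n$ pairs are found, and the time kept for $\{j_k,j_{k+1}\}$ lies in $(t_k,t_{k+1})$ modulo $T$. This pair and the next share only $j_{k+1}$. Therefore $\sigma=\pi$.

\subsection{The couplings}

Fix $j$, and let $i=\pi(j)$ and $l=\pi^{-1}(j)$. These three neurons are distinct. From $\dot x_i\le x_i+\epsilon$ and $x_i(s_j)\ge0.19$ we obtain
\[
x_i(t)\ge e^{-1/2}(0.19+\epsilon)-\epsilon>0.11\qquad(t\in J_j).
\]
The same holds for $x_j$. Since both exceed $\mu$, condition (\ref{C2}) forces $x_l\le\mu$ on $J_j$. Consequently,
\begin{equation}
\label{Bounds}
z_i,\,z_j\ge0.1,\qquad |z_l|\le0.02\qquad\text{on }J_j.
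\end{equation}
In particular, the right side of (\ref{Lin}) is defined.

Write (\ref{Lin}) as $M\beta=\xi$. By (\ref{Bounds}), each row of $M$ has diagonal entry at least $0.05$ and one other entry, of modulus at most $0.01$. Considering the row in which a vector $v$ has its largest modulus, we get
\begin{equation}
\label{Dom}
\|Mv\|_\infty\ge0.04\,\|v\|_\infty .
\end{equation}
So the system has a unique solution.

Now subtract equation (\ref{Log}) for neuron $j$ from that for neuron $i$. The sum $S$ cancels:
\[
\frac{\mathrm d}{\mathrm dt}\ln\frac{x_i}{x_j}
=x_i-x_j+\frac{\epsilon}{x_i}-\frac{\epsilon}{x_j}+b_jx_j-b_lx_l .
\]
Thus $\beta=b$ satisfies (\ref{Lin}) exactly when $z$ is replaced by $x$.

Passing from $x$ to $z$ changes each of the four values of $\ln x_i$ and $\ln x_j$ by at most $10\eta$. It changes the integral of $x_i-x_j$ by at most $\eta$, and that of $\epsilon/x_i-\epsilon/x_j$ by at most $100\epsilon\eta\le\eta$. It changes the left side by at most $2\eta$, since $b_j,b_l<2$. Hence $\|Mb-\xi\|_\infty\le44\eta$. By (\ref{Dom}),
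\[
\|\gamma-\alpha\|_\infty=\|\beta-b\|_\infty\le1100\,\eta .
\]
This proves (i).

\subsection{The lower bound}

The lengths of the windows $[t_k,t_{k+n-3}]$, $0\le k<n$, add up to $(n-3)T$. Choose one of length at least $(1-3/n)T$. By (\ref{C2}), the activities of the neurons $p=j_{k+n-2}$ and $q=j_{k+n-1}$ stay in $(0,\mu]$ throughout this window.

Exchange the labels $p$ and $q$ in $\pi$, $\alpha$, and $x$. This gives a $\mu$-clean teacher $x'$ with the same $\epsilon$ and $T$. Its order $\pi'$ satisfies $\pi'(q)=p\ne\pi(q)$. On the window we have $\|x-x'\|_\infty\le\mu$, so the signal $z=(x+x')/2$ satisfies (\ref{Noise}) for both teachers. $\square$

\section{Proof of Theorem \ref{Th3}}
\label{AppC}

\subsection{Preliminary results}

Bondy and Jackson \cite{BJ} proved that an undirected graph with a unique Hamiltonian cycle has a vertex of degree $O(\log n)$. We need a statement of this kind for digraphs.

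\begin{lemma}
\label{Second}
Let $D$ be a digraph without loops or parallel arcs on $n\ge3$ vertices, with all out-degrees at least $1+3n^{7/8}(\ln n)^{1/8}$. If $D$ has a Hamiltonian cycle, then it has another one.
\end{lemma}

\noindent\textit{Proof:}
Label the given cycle $1\to2\to\cdots\to n\to1$, and read $n+1$ as $1$. Put
\[
N(u)=\{v\ne u:\ u\to v+1\text{ is an arc of }D\}.
\]
Let $d=\min_u|N(u)|$ and $t=\lceil2n/d\rceil$. Then $3n^{7/8}(\ln n)^{1/8}\le d<n$ and $3\le t\le3n/d$, so
\begin{equation}
\label{t8}
n\ge t^8\ln n .
\end{equation}

Call a pair $\{u,u'\}$ \textit{rich} if $|N(u)\cap N(u')|\ge2n/t^2$. Any $t$ vertices contain a rich pair. Indeed, their sets $N(u)$ have total size at least $2n$ and a union of size at most $n$. So the sizes of the $\binom t2$ pairwise intersections add up to at least $n$.

Cut $\{1,\ldots,n\}$ into intervals of length $t^3$, the last one possibly shorter, and call them blocks. There are at most $n/t^3+1$ blocks. Let $Y$ be any set with $|Y|\ge2n/t^2$, and let $e(Y)$ count the rich pairs that lie in $Y$ and within a single block. Deleting one vertex of each such pair leaves at most $t-1$ vertices of $Y$ in each block. Since $n\ge t^4$, this gives
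\[
e(Y)\ge\frac{2n}{t^2}-(t-1)\Big(\frac n{t^3}+1\Big)\ge\frac n{t^2}.
\]

In each block with at least two vertices select one pair, uniformly and independently. A block has at most $t^6/2$ pairs. By (\ref{t8}), the probability that $Y$ contains no selected rich pair is at most
\[
\exp\big(-2e(Y)/t^6\big)\le\exp(-2n/t^8)\le n^{-2}.
\]
Apply this to the whole vertex set and to the sets $N(u)\cap N(u')$ of all rich pairs. These are fewer than $n^2$ sets. Hence there is a selection for which each of them contains a selected rich pair.

Start at a selected rich pair $\{u,u'\}$, move to one inside $N(u)\cap N(u')$, and continue until a pair repeats. We obtain pairs $P_i$, $i\in\mathbb Z/\ell\mathbb Z$, lying in distinct blocks, such that
\begin{equation}
\label{Chain}
v\in N(u)\qquad\text{for all }u\in P_i,\ v\in P_{i+1}.
\end{equation}

Delete from the given cycle the arcs $u\to u+1$ with $u\in\bigcup_iP_i$. This leaves $2\ell$ disjoint paths that cover all vertices; some may be single vertices. Form a directed multigraph on $\mathbb Z/\ell\mathbb Z$ whose edges are these paths. A path that starts at $v+1$ with $v\in P_{i+1}$ and ends in $P_{i'}$ is an edge from $i$ to $i'$.

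Every vertex of the multigraph has in-degree and out-degree two. If $P_i=\{v,v'\}$ with $v<v'$, then no other pair meets the interval between $v$ and $v'$. Thus $v+1,\ldots,v'$ is one of the paths, and it is an edge from $i-1$ to $i$. The multigraph is therefore connected and has an Euler tour.

When the tour passes through $i$, one path ends at some $u\in P_i$ and the next starts at $v+1$ with $v\in P_{i+1}$. By (\ref{Chain}), $u\to v+1$ is an arc of $D$ different from $u\to u+1$. Joining the paths by these arcs gives a second Hamiltonian cycle. $\square$

\medskip

We next set up the recursion for the upper bound. A \textit{subproblem} of size $m$ consists of $m$ \textit{points}. Each point $p$ has a \textit{sender} $p^+\in V$ and a \textit{receiver} $p^-\in V$. The senders are distinct, the receivers are distinct, and $\pi$ is known to map the senders onto the receivers. Thus $\pi(p^+)=f(p)^-$ defines an unknown permutation $f$ of the points. Some points are \textit{marked}, and we require every cycle of $f$ to contain a marked point. The original problem is of this form, with $j^+=j^-=j$ and one mark.

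To test the ordered pair $(p,q)$ means to test the link $p^+\to q^-$. Links with distinct senders and distinct receivers extend to a permutation of $V$, so they can be tested in one round. K\"onig's theorem states that a bipartite graph of maximum degree $\Delta$ is a union of $\Delta$ matchings. Hence a set of pairs can be tested in $\Delta$ rounds if each point has \textit{load} at most $\Delta$, i.e., occurs at most $\Delta$ times in each of the two positions. In particular, exhaustive testing solves a subproblem in $m$ rounds.

A cut into unequal halves would waste a round. To prevent this we keep some tests in reserve. A \textit{hexagon} is a ring of six unmarked points in which all twelve ordered pairs of neighbors have been tested. A subproblem is \textit{prepared} if its points are divided into hexagons and a remainder of \textit{loose} points. A subproblem with $k$ marks can be prepared in two rounds, with at most $k+5$ loose points.

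\begin{lemma}
\label{Split}
Consider a prepared subproblem of size $m\ge2$ with $k$ marks and $w\le m/4$ loose points. It can be reduced to two prepared subproblems that share no senders and no receivers, and so can be treated in parallel. The reduction yields an integer $r\ge1$ such that each new subproblem

(a) has size $m'$ with $\lfloor m/2\rfloor-r\le m'\le\lceil m/2\rceil-r$;

(b) is available after at most $m-m'-r$ rounds;

(c) has at most $k+r$ marks and at most $2w+17r$ loose points.
\end{lemma}

\noindent\textit{Proof:}
Write $m=6H+w$, so that $w\le2H$. We divide the points into sets $A$ and $B$. All loose points go to $A$. In $\lfloor w/2\rfloor$ of the hexagons, two opposite points go to $A$ and the other four to $B$. In the remaining hexagons the points go alternately to $A$ and $B$; call these points \textit{regular}.

Then $|B|=\lfloor m/2\rfloor$, $|A|=\lceil m/2\rceil$, and $B$ has no marks. Every point of $B$ has a ring neighbor in $A$, and a regular point has both ring neighbors on the other side. Each side has at most $2w$ points that are not regular.

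On each side arrange the regular points into new rings of six, leaving at most five over. Test the following pairs together:
\begin{enumerate}
\item all pairs between $A$ and $B$, in both directions, that have not yet been tested;
\item all pairs of neighbors in the new rings of $A$;
\item all pairs of neighbors in the new rings of $B$ if $m$ is even, and only the clockwise ones if $m$ is odd.
\end{enumerate}
A regular point of $A$ has load at most $|B|-2+2$, and any other point of $A$ has load at most $|B|$. A regular point of $B$ has load at most $|A|-2+2$ for even $m$ and $|A|-2+1$ for odd $m$. Any other point of $B$ has load at most $|A|-1$. All these loads are at most $\lfloor m/2\rfloor$, so that many rounds suffice.

If $m$ is odd, test the counterclockwise pairs of $B$ in one more round, which does not involve $A$. Thus the work on each side $P\in\{A,B\}$ is complete after at most $m-|P|$ rounds.

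The learner now knows the arcs of $f$ from $A$ to $B$ and from $B$ to $A$. Their numbers are equal; call this number $r$. Since $B$ is nonempty and has no marks, it is not a union of cycles of $f$. Hence $r\ge1$.

On each side $P$ discard the $r$ senders and the $r$ receivers used by these arcs. The remaining senders of $P$ are mapped by $\pi$ onto its remaining receivers. Keep the points that lost nothing. Some points lost only the sender, and equally many lost only the receiver. Pair up their remaining halves arbitrarily into at most $r$ new points, and mark these.

A cycle of the resulting permutation either contains a new point or is a cycle of $f$. In both cases it has a mark. We thus have a subproblem of size $m'=|P|-r$, which gives (a) and (b). Its hexagons are the new rings in which no point lost anything. At most $2r$ rings are spoiled, so at most $2w+5+12r\le2w+17r$ points are loose. This gives (c). $\square$

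\subsection{Proof of the theorem}

\textit{Lower bound.} We choose a teacher that gives as few passes as possible, in lexicographic order. This device is used for unrestricted permutations in \cite[Prop.~14]{KSV}; see also \cite{EGSS}.

Take a strategy that succeeds within $q=Q(n)$ rounds, and let it repeat $\pi$ once it has found it. Its choice in round $q$ is then always $\pi$, so the results of the first $q-1$ rounds determine $\pi$. Let $c_k(\pi)$ be the number of links that pass in round $k$. Choose an $n$-cycle $\pi$ for which $(c_1,\ldots,c_{q-1})$ is lexicographically least.

Let $D$ consist of all links $j\to i$, $i\ne j$, that have not failed a test in these $q-1$ rounds. Then $D$ contains $\pi$, and all its out-degrees are at least $n-q$.

Suppose that $D$ contains another Hamiltonian cycle $\pi'$. The results for $\pi$ and $\pi'$ differ for the first time in some round $k\le q-1$. In that round the same links are tested against both. Every link that fails for $\pi$ lies outside $D$, so it also fails for $\pi'$. Therefore $c_k(\pi')<c_k(\pi)$, while the earlier counts agree. This contradicts the choice of $\pi$.

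So $D$ has a unique Hamiltonian cycle. Lemma~\ref{Second} gives $n-q<1+3n^{7/8}(\ln n)^{1/8}$, which is (\ref{Lower}).

\medskip

\textit{Upper bound.} Put $L=\log_2n$, and assume $L\ge64$. Prepare the original problem. Then treat it, and every later subproblem, as follows.
\begin{enumerate}
\item If $m\le L^5$, or if the subproblem came from a split with $r\ge L$, solve it exhaustively.
\item Otherwise, prepare it afresh if $w>m/4$, and then split it by Lemma~\ref{Split}.
\end{enumerate}
Subproblems on different branches run in parallel. It suffices to bound the time along one branch.

By (a), each split at least halves the size, so a branch has at most $L$ splits. A subproblem treated by rule 2 therefore has at most $1+L^2$ marks. A fresh preparation leaves it with $w\le L^2+6\le m/4$, so the lemma always applies.

We now count the preparations. A split with $r<L$ at most doubles $w+17L$, by (c). Suppose that a preparation at size $m$ is followed, $i$ splits later, by the next one at size $m'$. Just before the latter,
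\[
w\le2^i(L^2+17L+6)\le2^{i+1}L^2 .
\]
Since $m'<4w$, $m'\le2^{-i}m$, and $m>L^5$, we get
\[
(m')^2\le8L^2m\le m^{3/2}.
\]
Thus $\log m'\le\frac34\log m$, and a branch has $O(\log L)$ preparations.

Let $\Phi$ be the number of rounds elapsed plus the current size. Initially $\Phi=n$. A preparation raises $\Phi$ by $2$, and by (b) a split lowers it by at least $r\ge1$. Exhaustive testing finishes the branch by the round given by the final value of $\Phi$.

If the last split has $r\ge L$, this value is at most $n-L+O(\log L)$. Otherwise all splits have $r<L$. By (a), each of them leaves at least half of the quantity $m+2L+1$. The final size is at most $L^5$, so the number of splits is at least
\[
\log_2\frac{n}{L^5+2L+1}=L-O(\log L).
\]
Again the final value of $\Phi$ is at most $n-L+O(\log L)$.

When all branches are finished, the learner knows $\pi$ and chooses it in one more round. This proves (\ref{Upper}). $\square$

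\end{document}
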